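# A Memory–Throughput Trade-off for Robust Polynomial-Time Scheduling of Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Cho and Xia gave two ways to choose multicast trees from virtual queue sizes. One runs a $\gamma$-approximation algorithm for the Steiner tree problem and guarantees a fraction $1/\gamma$ of the throughput region. The other remembers its last tree and stabilizes the virtual queues throughout the interior of the region. We determine how much must be remembered. We consider rules that take polynomial time per slot, know the whole network, and see the relative queue sizes to a finite precision. Each source has $b$ bits of memory and $b$ random bits per slot. A rule must be stable from every initial state, despite arbitrarily small errors in rounding and arbitrarily rare erasures of its memory. No bound on backlog, delay or tree cost is assumed. Unless NP = coNP, a rule with logarithmic memory loses essentially every factor within which directed Steiner tree is NP-hard to approximate by a gap reduction. On two-level networks of size $n$ with $r$ receivers per session, $O(r^\alpha\log n)$ bits limit the loss to $(1-\alpha)\ln r+2$. Under the nondeterministic exponential time hypothesis, the coefficient $1-\alpha$ is optimal for every $0<\alpha<1$.

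## I. Introduction

In universal swarming, several sessions share a network, and each sends its chunks along Steiner trees that change from slot to slot. Zheng, Cho and Xia [1] price each link by the size of a virtual queue and analyze two schemes. The first takes a $\gamma$-approximate min-cost tree and is stable inside the throughput region shrunk by $\gamma$ [1, Theorem 6]. The second compares a random tree with the previous one and keeps the cheaper. Its virtual queues are stable inside the whole region [1, Theorem 10].

The authors of [1] point out that the factor $1/\gamma$ can be pessimistic, and their simulated heuristic reaches almost the maximum rate. It is therefore natural to look for a fast rule that beats the approximation ratio without remembering a tree. NP-hardness alone does not exclude this. Stability puts no deadline on finding good trees, which is why the second scheme works. Moreover, the queues hold an unbounded amount of information, and a rule can try to use them as its memory.

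This paper shows that memory is nevertheless necessary, for a broad class of rules and under complexity assumptions. A small example gives the idea. Three hubs of capacity 1 serve three receivers, each hub serving a different pair. A tree needs two hubs, so the maximum rate is $3/2$. At rate 2, the rule that takes the two cheapest hubs rotates among the three trees, and the queues grow in the direction $(1,1,1)$. Three nearly equal cost vectors, together with the rule's answers to them, demonstrate this growth. If the rule is known to be stable below the maximum rate, these three evaluations *prove* that 2 is not below it.

We show that every rule has such a short demonstration whenever the rates are infeasible. A rule with a good throughput guarantee thus supplies short proofs that no cheap Steiner tree exists.

All the following results concern polynomial-time rules that see rounded relative costs. Stability must hold from every initial state and survive arbitrarily small errors and arbitrarily rare restarts. Random bits are limited in the same way as memory bits. Section II gives the definitions.

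- Suppose that a gap reduction makes directed Steiner tree NP-hard to approximate within $g(r)$. Unless NP = coNP, no rule with $O(\log n)$ bits has reduction ratio $(1-\delta)g(r)$, for any fixed $\delta>0$ (Theorem 7).
- On two-level networks, which we call hub networks, $O(r^\alpha\log n)$ bits give the ratio $(1-\alpha)\ln r+2$. Under the nondeterministic exponential time hypothesis (NETH), the coefficient cannot be lowered (Corollary 12).
- The ratio $1+1/r$ is attained on all networks with $O(r\log n)$ bits. Under NETH it is not attained with $o(r)+O(\log n)$ bits (Theorems 8 and 11).

In this class, the two schemes of [1] correspond to the two ends of one trade-off. We also show that the restriction to relative costs is necessary (Theorem 13).

Section II describes the model. Section III proves the lower bounds, and Section IV gives the matching rules. Section V treats absolute queue sizes. Related work is reviewed in Section VI, and Section VII concludes.

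## II. Problem Description

A network is a directed graph. Each link has either a positive integer capacity or an unlimited capacity; any capacity above the total rate can stand for the latter. Let $E$ be the set of limited links, let $m=|E|$, and let $c$ be their capacity vector.

Each session $s\in S$ has a source, a set of receivers and a rational rate $\nu_s>0$. It may use any tree that is rooted at its source and reaches its receivers. We assume that such a tree exists and that every such tree meets $E$. We identify a tree with its incidence vector in $\{0,1\}^E$ and write $\mathcal T_s$ for the set of these vectors. For costs $y\ge0$, let $\mathrm{OPT}_s(y)=\min_{t\in\mathcal T_s}\langle y,t\rangle$. Let $r$ be the largest number of receivers in a session. Let $n$ be the length of the description of the network, including its sessions and rates.

On slot $k$, session $s$ selects a tree $t_s(k)$. The virtual queues evolve as in the first scheme of [1], where $\nu_s$ is the regulator rate $\lambda_s+\epsilon_1$:
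$$q(k+1)=[q(k)+\Delta(k)]_+,\qquad \Delta(k)=\sum_{s\in S}\nu_st_s(k)-c. \tag{1}$$

### A. Throughput Region

The throughput region is
$$\Lambda=\Big\{\nu:\ \sum_s\nu_sp_s\le c\ \text{ for some } p_s\in\operatorname{conv}\mathcal T_s\Big\}.$$
The rates are *strictly inside* $\Lambda/\gamma$ if some such vectors $p_s$ satisfy $\gamma\sum_s\nu_sp_s<c$ in every coordinate.

In a *hub network*, the limited links are disjoint and are called hubs. Every source has an unlimited link to the tail of every hub. The head of a hub has unlimited links to the receivers that it *serves*. There are no other links. Finding a min-cost tree is then a weighted set cover problem.

### B. The Class of Algorithms: Rules with Limited Memory

The conditions that define the schemes of [1] are unchanged when all costs are scaled. The protocol of [1] also sends each cost in a fixed number of bits. We therefore let a rule see relative costs, at an integer resolution $R\ge1$ of its own choice.

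**AS 1 (reports).** On slot $k$, all sources receive a report $z(k)\in\{0,\dots,R\}^E$ with
$$\Big\|z(k)-R\,\frac{q(k)}{\|q(k)\|_1}\Big\|_\infty\le\frac12+\eta .$$
If $q(k)=0$, the report is $0$.

Thus costs are rounded to the nearest integer, except that a value within $\eta$ of a tie may go either way.

**AS 2 (computation).** A *$b$-bit rule* is an algorithm that runs in time polynomial in $n$. Its inputs are the network description, a session $s$, the report, the $b$-bit memory word of $s$, and $b$ fresh random bits. It returns a tree for $s$ and the next memory word. The numbers $R$ and $b$ are computed from the description in polynomial time. Workspace used within a slot is not counted.

**AS 3 (restarts).** Every memory word is blank on slot 0. A source may be restarted at the beginning of a later slot, which blanks its word. Restarts of the same source are at least $T$ slots apart.

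A *disturbance* is a choice of reports and restarts that obeys AS 1 and AS 3. It may depend on the past. Restarts have no effect on a rule without memory.

**Definition 1.** A rule is *robustly stable* on a network if there are $\eta>0$ and $T<\infty$ such that $q(k)/k\to0$ almost surely, for every $q(0)\ge0$ and every disturbance. It *achieves the ratio* $\gamma(r)$ on a class of networks if, for all sufficiently large $r$, it is robustly stable on every network of the class whose rates are strictly inside $\Lambda/\gamma(r)$.

The tolerances $\eta$ and $T$ may depend on the network and the rates in any way. Only sublinear growth is demanded, which strengthens the lower bounds.

The rules of Section IV keep the virtual queues bounded. The proofs of [1, Lemma 4 and Theorem 5] then bound the real queues under hop-count priority. In our unstable executions, some link is offered more than its capacity in the long run. If the sources send at the rates $\nu_s$, the real backlog then grows linearly under every discipline.

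## III. Escape Rays and Lower Bounds on Memory

### A. Escape Rays

Fix a network and a rule. If source $s$ receives the same report $z$ on every slot, its memory is a finite Markov chain. Start this chain at the blank word, and define
$$p_s(z)=\lim_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[t_s(k)]\in\operatorname{conv}\mathcal T_s,\qquad F(z)=\sum_s\nu_sp_s(z)-c.$$

**Definition 2.** An *escape ray* consists of reports $z^0,\dots,z^m$ and weights $\mu_j\ge0$ with sum 1 such that $d=\sum_j\mu_jF(z^j)$ satisfies $[d]_+\ne0$ and
$$\Big\|z^j-R\,\frac{[d]_+}{\|[d]_+\|_1}\Big\|_\infty\le\frac12\qquad\text{for all }j. \tag{2}$$

In words, a mixture of the reports pushes the queues in a direction of which each report is a correct rounding.

### B. Instability Analysis

**Lemma 1.** *If $\nu\notin\Lambda$, every rule has an escape ray.*

*Proof.* Let $X$ be the probability simplex in $\mathbb R^E$, and let $Y$ be the convex hull of all the vectors $F(z)$. Every $d\in Y$ has the form $\sum_s\nu_sp_s-c$ with $p_s\in\operatorname{conv}\mathcal T_s$. Since $\nu\notin\Lambda$, it has a positive coordinate. Hence $\psi(d)=[d]_+/\|[d]_+\|_1$ is a continuous map from $Y$ to $X$.

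For $x\in X$, let
$$\Phi(x)=\operatorname{conv}\{F(z):\ \|z-Rx\|_\infty\le\tfrac12\}.$$
This set is nonempty, compact and convex. There are finitely many reports, and each qualifies on a closed set of points $x$. Thus $\Phi(x')\subseteq\Phi(x)$ for all $x'$ near $x$, and $\Phi$ has a closed graph.

Apply Kakutani's fixed point theorem to $(x,d)\mapsto\{\psi(d)\}\times\Phi(x)$ on $X\times Y$. It gives a vector $d\in\Phi(\psi(d))$. By Carathéodory's theorem, $m+1$ reports suffice to express $d$. ∎

**Lemma 2.** *Suppose that a rule has an escape ray. For every $\eta>0$ and $T$, there are an initial state and a disturbance under which, with positive probability, $q(k)/k$ converges to a nonzero vector.*

*Proof.* Discard the reports of weight zero. Take a large integer $J$, and let $T_j=\lceil\mu_jJ\rceil\ge T$. Consider the following periodic schedule: for each $j$ in turn, restart all sources and send $z^j$ for $T_j$ slots.

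First run this schedule from $q(0)=0$, without regard to AS 1. The rule does not see the true queues, so the increments in different periods are independent and identically distributed. Let $d^J$ be their mean per slot. By the definition of $F$, we have $d^J\to d$ as $J\to\infty$.

Put $W(k)=\sum_{i<k}\Delta(i)$. The strong law of large numbers gives $W(k)/k\to d^J$. By (1), $q_e(k)=W_e(k)-\min_{i\le k}W_e(i)$. Hence
$$q(k)/k\to[d^J]_+\quad\text{almost surely.}$$
Fix $J$ so large that $[d^J]_+\neq0$ and the normalized vectors of $[d^J]_+$ and $[d]_+$ differ by at most $\eta/(2R)$ in each coordinate. By (2), almost surely the scheduled reports obey AS 1 on all but finitely many slots.

There is therefore a period boundary $k_0$ after which, with positive probability, they always obey it. The vector $q(k_0)$ takes finitely many values. For one of them, $q^*$, this event has positive conditional probability.

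Now start the system at $q^*$. Follow the schedule for as long as it obeys AS 1. If it ever fails to, use nearest rounding and no further restarts. This is a disturbance, and with positive probability it follows the schedule forever. ∎

**Lemma 3.** *For a $b$-bit rule, the existence of an escape ray can be recognized in nondeterministic time $2^{O(b)}n^{O(1)}$.*

*Proof.* Guess the reports $z^0,\dots,z^m$ and a set $P\subseteq E$. For each source and each guessed report, run the rule on all $4^b$ pairs of a memory word and a random word. This gives the transition matrix $Q$ of the memory and the expected tree in each state. The Cesàro limit of the powers of $Q$ is the projection onto $\ker(I-Q)$ along the range of $I-Q$. Rational linear algebra therefore gives each $F(z^j)$ exactly within the stated time.

Treat the weights $\mu_j$ as variables, and let $d=\sum_j\mu_jF(z^j)$. Set $y_e=d_e$ on $P$, $y_e=0$ elsewhere, and $\theta=\sum_ey_e$. Maximize $\theta$ subject to
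$$\mu\ge0,\quad \sum_j\mu_j=1,\quad d_e\ge0\ (e\in P),\quad d_e\le0\ (e\notin P),\quad |\theta z^j_e-Ry_e|\le\theta/2\ \ (\text{all }j,e).$$
This is a linear program. An escape ray exists exactly when some guess makes it feasible with a positive value. ∎

**Theorem 4.** *Suppose that a $b$-bit rule achieves the ratio $\gamma(r)$ on a class of networks. There is a nondeterministic algorithm, running in time $2^{O(b)}n^{O(1)}$, with the following behavior on the networks of the class with $r$ large. It accepts if $\nu\notin\Lambda$, and it rejects if $\nu$ is strictly inside $\Lambda/\gamma(r)$.*

*Proof.* Use the algorithm of Lemma 3. In the first case an escape ray exists, by Lemma 1. In the second case none exists, by Lemma 2. ∎

### C. From Tree Costs to Throughput

One cheap tree does not in itself give a high rate, because it loads only a few links. We spread the load by letting many copies of an instance share links in different roles. Below, $\tau$ is the optimal value of the given instance.

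**Lemma 5.** *From an unweighted set cover instance with $r$ elements and a rational $u>0$, one can construct in polynomial time a hub network with $r$ receivers per session such that:*

1. *if $\tau>u$, then $\nu\notin\Lambda$;*
2. *if $\gamma\tau<u$, then $\nu$ is strictly inside $\Lambda/\gamma$.*

*Proof.* Index the sets as $B_i$, $i\in\mathbb Z_m$. Create $m$ hubs of capacity 1 and $m$ sessions of rate $1/u$, both indexed by $\mathbb Z_m$. Each session has its own copy of the elements as receivers. In session $s$, hub $e$ serves the set $B_{e-s}$.

Every tree uses at least $\tau$ hubs, so the total load is at least $m\tau/u$. The total capacity is $m$, which proves the first claim. If every session uses its shift of one optimal cover, every hub has load $\tau/u$. This proves the second. ∎

In a general graph, shared links could open shortcuts through other copies. The next construction prevents this.

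**Lemma 6.** *Fix a rational $0<\delta\le1$. Given a directed Steiner tree instance with $r$ terminals and a rational $u>0$, a polynomial-time algorithm either finds that $\tau\le u$, or constructs a network with $r$ receivers per session such that:*

1. *if $\tau>(1+\delta)u$, then $\nu\notin\Lambda$;*
2. *if $\gamma\tau<u$, then $\nu$ is strictly inside $\Lambda/\gamma$.*

*Proof.* See Appendix A. ∎

### D. The Lower Bounds

A *reduction with gap $g$* is a deterministic algorithm that maps a 3-CNF formula to an instance with $r$ terminals or elements, together with rationals $\tau_1\ge g(r)\tau_0>0$. It must give $\tau\le\tau_0$ for satisfiable formulas and $\tau>\tau_1$ for unsatisfiable ones. Instances with bounded $r$ can be solved exactly in polynomial time (try all hints in Lemma 9(b) below), so we may assume that $r$ is large.

**Theorem 7.** *Suppose that directed Steiner tree has a polynomial-time reduction with gap $g$, and that NP $\ne$ coNP. For every $0<\delta<1$, no $O(\log n)$-bit rule achieves the ratio $(1-\delta)g(r)$ on all networks.*

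*Proof.* We may take $\delta$ rational. Apply the reduction, and then Lemma 6 with $u=\tau_1/(1+\delta)$. If the lemma finds that $\tau\le u$, the formula is satisfiable and we reject. Otherwise, run the algorithm of Theorem 4.

An unsatisfiable formula has $\tau>(1+\delta)u$ and is accepted. A satisfiable one has $(1-\delta)g(r)\tau\le(1-\delta)\tau_1<u$ and is rejected. The time is polynomial, so unsatisfiability is in NP. ∎

For hub networks we use two known reductions to unweighted set cover.

- **(R1)** For every $0<\beta<1$, there is a polynomial-time reduction with gap $(1-\beta)\ln r$ (Dinur and Steurer [2], using Moshkovitz [3]).
- **(R2)** For all $0<\beta'<\beta<1$, there is a reduction with gap $(1-\beta)\ln r$ that, on formulas with $N$ clauses, takes time $2^{\operatorname{polylog}N}$ and has $r\le N^{1/\beta'+o(1)}$. This is the reduction of Cygan, Halldórsson and Kortsarz [4], which combines [3] with the PCP of Moshkovitz and Raz [5].

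NETH [6] asserts that, for some $\varepsilon>0$, the unsatisfiable 3-CNF formulas on $v$ variables cannot be recognized in nondeterministic time $O(2^{\varepsilon v})$. By the sparsification lemma [7], it also excludes nondeterministic time $2^{o(N)}$ for formulas with $N$ clauses.

**Theorem 8.** *The following hold on hub networks, for every fixed $\delta>0$.*

*(a) If NP $\ne$ coNP, no $O(\log n)$-bit rule achieves $(1-\delta)\ln r$.*

*(b) Under NETH, for $0<\alpha<1$, no $O(r^\alpha\operatorname{polylog}n)$-bit rule achieves $(1-\alpha-\delta)\ln r$.*

*(c) Under NETH, no rule with $o(r)+O(\log n)$ bits achieves $1+1/r$.*

*Proof.* It suffices to treat small $\delta$. In each case, Lemma 5 and Theorem 4 turn the rule into a nondeterministic algorithm for unsatisfiability.

(a) Use (R1) with $\beta<\delta$, and take $u=\tau_1$. The algorithm runs in polynomial time.

(b) Use (R2) with $\alpha<\beta'<\beta<\alpha+\delta$, and take $u=\tau_1$. Then $\log n\le\operatorname{polylog}N$ and $b\le N^{\alpha/\beta'+o(1)}$. The algorithm runs in time $2^{o(N)}$.

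(c) Take a formula with $N\ge1$ clauses and $v\le3N$ variables. The elements are the variables and the clauses, so $r=v+N$. Each literal gives a set, consisting of its variable and the clauses that contain it. Then $\tau=v$ if the formula is satisfiable, and $\tau\ge v+1$ otherwise. Take $u=v+1-1/(2r)$, so that $(1+1/r)v<u<v+1$. Since $b=o(N)$, the algorithm runs in time $2^{o(N)}$. ∎

## IV. Tree Scheduling with a Partly Remembered Tree

### A. Hints and Scores

We now let a source remember a short *hint* and rebuild its tree from the hint on every slot. The cost of the rebuilt tree may jump when the report changes slightly. Hints are therefore compared by an upper bound on that cost which varies continuously.

Put $L=2rm$. A *scoring method of ratio $\gamma$* assigns to each session, each $h$-bit hint $A$ and each cost vector $y\ge0$ a score $\sigma(y,A)$ with three properties.

1. For each $A$, either the score is always infinite, or $|\sigma(y,A)-\sigma(y',A)|\le L\|y-y'\|_\infty$ for all $y,y'$.
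2. For integer $y$, polynomial time suffices to compute the score and a tree of cost at most the score.
3. For every $y$, some hint has $\sigma(y,A)\le\gamma\,\mathrm{OPT}_s(y)$.

Let $H_j=1+\frac12+\dots+\frac1j$.

**Lemma 9.** *(a) On hub networks, for every integer $1\le\ell\le r$, there is a scoring method of ratio $H_{\lfloor r/\ell\rfloor}$ with $h=(\ell-1)\lceil\log_2(m+1)\rceil$.*

*(b) On all networks, there is a scoring method of ratio 1 with $h=O(r\log n)$.*

*Proof.* Words that encode no hint receive an infinite score. When the score is infinite, any tree may be returned.

(a) Put $\rho=\lfloor r/\ell\rfloor$. A hint is a set $A$ of fewer than $\ell$ hubs. Let $U_A$ be the set of receivers not served by $A$. Call a hub outside $A$ *small* if it serves at most $\rho$ members of $U_A$. Let $\mathrm{LP}_A(y)$ be the least cost of a fractional cover of $U_A$ by small hubs, and set
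$$\sigma(y,A)=\sum_{e\in A}y_e+H_\rho\,\mathrm{LP}_A(y).$$
Feasibility does not depend on $y$, and the fractional weights may be taken in $[0,1]$. So property 1 holds with the constant $H_\rho m\le L$.

If every set has at most $\rho$ elements, the greedy algorithm finds a cover whose cost is at most $H_\rho$ times the fractional optimum [8]. Adding such a cover of $U_A$ to $A$ gives property 2.

For property 3, let $O$ be an optimal cover. Start with $A=\emptyset$. While some hub of $O$ serves more than $\rho$ members of $U_A$, add it to $A$. Each step serves more than $r/\ell$ new receivers, so $|A|<\ell$. At the end, the hubs of $O\setminus A$ are small and cover $U_A$. Hence $\sigma(y,A)\le H_\rho\sum_{e\in O}y_e$.

(b) A hint is a set $A$ of fewer than $r$ nodes. Form the complete directed graph on the source, the receivers and $A$, with shortest-path distances as costs. The score is the least cost of a spanning arborescence rooted at the source.

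The arborescence consists of fewer than $2r$ paths, each with at most $m$ limited links. This gives property 1. It can be found in polynomial time, and the union of its paths contains a tree. This gives property 2. Some optimal tree has only receivers as leaves, and hence has fewer than $r$ branching nodes. Taking these as $A$ gives property 3. ∎

### B. The Scheduling Rule

Each source stores a hint $A$ and an $h$-bit counter $A'$. On receiving a report $z$, it takes three steps.

1. If $\sigma(z,A')+2L<\sigma(z,A)$, it replaces $A$ by $A'$.
2. It selects a tree whose cost under $z$ is at most $\sigma(z,A)$.
3. It increases $A'$ by one, modulo $2^h$.

The margin $2L$ prevents rounding errors from degrading the hint. The rule is deterministic and uses $2h$ bits. We take $R=24(r+1)L\|c\|_1$, so a report needs only $O(\log(rm\|c\|_1))$ bits per link.

### C. Stability Analysis

**Lemma 10.** *Suppose that the scoring method has ratio $\gamma\ge1$ and that $(1+1/r)\gamma\nu\in\Lambda$. Let $\eta=1/4$ and $T=8(r+1)2^h\|c\|_1$. Then the virtual queues are bounded, for every initial state and every disturbance.*

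*Proof.* See Appendix B. ∎

**Theorem 11.** *On hub networks, for $1\le\ell\le r$, a deterministic rule with $2(\ell-1)\lceil\log_2(m+1)\rceil$ bits achieves the ratio $\ln(r/\ell)+2$. On all networks, a deterministic rule with $O(r\log n)$ bits achieves the ratio $1+1/r$.*

*Proof.* Combine Lemmas 9 and 10. For the first claim, use $H_{\lfloor r/\ell\rfloor}\le1+\ln(r/\ell)$ and $H_{\lfloor r/\ell\rfloor}/r\le1$. ∎

For $\ell=1$, the rule has no memory. It is the first scheme of [1] with the greedy algorithm, and Theorem 8(a) shows that its leading term is optimal unless NP = coNP. For $\ell=r$, the rule is a deterministic counterpart of the second scheme. Taking $\ell=\lceil r^\alpha\rceil$ and applying Theorem 8(b) settles the range between them.

**Corollary 12.** *Assume NETH, and let $0<\alpha<1$. The infimum of the constants $\kappa$ for which some $O(r^\alpha\log n)$-bit rule achieves the ratio $\kappa\ln r$ on hub networks is exactly $1-\alpha$.*

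For irrational $\alpha$, the upper bound follows by using rational exponents just below $\alpha$.

## V. Tree Scheduling with Absolute Queue Sizes

The lower bounds fail if a rule can read the magnitude of the queues. The magnitude can then serve as a counter.

**Theorem 13.** *There is a deterministic rule without memory that reads $q(k)$ exactly, runs in time polynomial in $n$ and the length of $q(k)$, and has the following property. For all rates strictly inside $\Lambda$ and every rational initial state, the queues in (1) are bounded.*

*Proof.* Choose $p_s\in\operatorname{conv}\mathcal T_s$ and $\varepsilon>0$ such that every coordinate of $\sum_s\nu_sp_s-c$ is at most $-\varepsilon$. Each $p_s$ is a convex combination of $m+1$ trees. A family of lists of $m+1$ trees, one list per session, can be encoded in $B=n^{O(1)}$ bits. Let $j^*$ encode the lists just described.

Let $D$ be an integer upper bound on $\|\Delta(k)\|_2$, computed from the network. The rule decodes $\lfloor\|q\|_2/D\rfloor\bmod 2^B$ as a family of lists. Each source takes the cheapest tree in its list, or any tree if the word is invalid.

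When the decoded word is $j^*$, we have $\langle q,\Delta\rangle\le-\varepsilon\|q\|_1$. Hence
$$\|q(k+1)\|_2^2\le\|q(k)\|_2^2-2\varepsilon\|q(k)\|_2+D^2 .$$
Choose an integer $i\equiv j^*\pmod{2^B}$ with $iD\ge\max\{\|q(0)\|_2,\,D^2/(2\varepsilon)\}$. The norm changes by at most $D$ per slot, and it cannot increase while it lies in $[iD,(i+1)D)$. It therefore stays below $(i+1)D$. ∎

## VI. Related Work

The guarantee $1/\gamma$ in [1] follows the imperfect scheduling results of Lin and Shroff [9]. The second scheme of [1] follows Tassiulas [10]. Giaccone, Prabhakar and Shah [11] showed, for switches, that sampling a few matchings without memory can be unstable, and they replaced the random pick by an enumeration. We use that enumeration in Section IV. The local pooling results of [12], [13] show that a greedy scheduler can do better than its approximation ratio on particular networks. An escape ray plays, for an arbitrary rule, the role that a violation of local pooling plays for that scheduler.

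The closest earlier lower bound is due to Shah, Tse and Tsitsiklis [14]. Under standard complexity assumptions, they exclude wireless schedulers that combine polynomial computation, high throughput and polynomial delay. That result leaves room for rules with exponentially large queues, such as those of [10]. Our bounds replace the delay requirement by the conditions of Section II-B. They apply however large the queues are, and they quantify the memory required. We know of no earlier complexity lower bound of this kind. Jain, Mahdian and Salavatipour [15] relate fractional Steiner tree packing to min-cost trees in the offline setting, where the whole computation must take polynomial time.

Several ideas in the proofs come from other fields. Megiddo and Papadimitriou [16] showed that an NP-hard search problem with guaranteed, efficiently checkable solutions would imply NP = coNP. Roughgarden [17] used this principle to bound the quality of equilibria. That small measurement errors can realize convex combinations of a discontinuous feedback is classical in control theory; see Hájek [18]. Strictly convex sets of directions, as in Lemma 6, were used to force unique paths by Hesse [19].

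For offline set cover, Cygan, Kowalik and Wykurz [20] obtained the ratio $(1-\alpha)\ln r+O(1)$ in time exponential in $r^\alpha$, and [4] proved the matching hardness. Corollary 12 shows that the same curve governs throughput, with memory in place of the logarithm of running time.

## VII. Conclusions and Discussions

Among robust polynomial-time rules that see relative costs, and under the stated complexity assumptions, neither scheme of [1] can be improved by much. Without memory, the hardness of approximating Steiner trees becomes a loss of throughput. Nearly full throughput requires memory linear in the number of receivers, up to a logarithmic factor. On hub networks the trade-off between these ends is determined to first order.

The results have limits. The hard networks have many sessions, and the unstable executions start from a chosen state. The proof uses near-ties in rounding and, for rules with memory, restarts. We do not know whether these disturbances can be dropped or replaced by feedback delays alone. Rules with little memory but many random bits per slot are not covered. On general networks, the trade-off between the two ends remains open.

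## Appendix: Proofs

### A. Proof of Lemma 6

*Preparing the instance.* Suppose that the instance has $a$ links. Cap every cost at $3u$, and round it down to a multiple of $\delta u/(2a)$. The optimum does not increase. If it exceeded $(1+\delta)u$, it still exceeds $(1+\delta/2)u$. If a tree of cost zero now exists, the original optimum was at most $u$, and we stop. Otherwise, rescale the costs and $u$ so that the costs are integers of size at most $6a/\delta$.

Next make the graph acyclic. If its node set is $V$, take the nodes $(v,i)$ with $v\in V$ and $0\le i<|V|$. Join $(v,i)$ to $(v,i+1)$ at cost zero. For each link $(v,v')$, join $(v,i)$ to $(v',i+1)$ at the cost of that link. Put the root in the first layer and the terminals in the last. A tree lifts according to depth, and a lifted solution projects to one of no greater cost. So the optimum is unchanged.

Finally, subdivide links so that all costs are 0 or 1, and so that each unit-cost link is the middle of a three-link path with two new inner nodes. Number the unit-cost links $0,\dots,p-1$ so that the numbers increase along every path. From now on, $\tau$ and $u$ refer to this instance.

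*The network.* Let $M=\lceil8p^3/\delta\rceil$, and let $v_i=(1,i,i^2)$ for $0\le i<p$. For each $\xi\in\{1,\dots,M\}^3$, create a session of rate $1/u$ with its own copy of the instance. Its *direction* is $i(\xi)=\xi_1\bmod p$. Label unit-cost link $j$ of this copy with the point
$$\xi+j\,v_{i(\xi)}\in\mathbb Z^3.$$
Merge links with equal labels, together with their end nodes. The resulting *shared links* have capacity 1. All other links are unlimited.

If a label $w$ occurs as link $j$ in a session of direction $i$, then $w_1\equiv i+j\pmod p$. Given $w$, either of $i$ and $j$ therefore determines the other, and hence determines the session $w-jv_i$.

*No shortcuts.* Consider a path from the source of session $\xi$ to one of its receivers, and put $i=i(\xi)$. A path can change copies only by crossing a shared link. So its first and last shared links, if it has any, belong to copy $\xi$. Between two consecutive shared links it stays in one copy $\xi'$, and the label increases by a positive multiple of $v_{i(\xi')}$.

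The linear function $\varphi(w)=w_3-2iw_2+i^2w_1$ satisfies $\varphi(v_{i'})=(i'-i)^2$. It is therefore nondecreasing along the path. It has the same value at the first and last shared links. Thus every copy visited has direction $i$. A label belongs to at most one session of that direction, so the path stays in copy $\xi$. Consequently, every tree of every session contains at least $\tau$ shared links.

*The two claims.* There are at most $(M+p^3)^3\le(1+\delta/2)M^3$ shared links, and the total load on them is at least $M^3\tau/u$. Hence $\tau>(1+\delta/2)u$ implies $\nu\notin\Lambda$.

Conversely, let every session use its copy of one optimal tree. For each $j$, a shared link is link $j$ of at most one session. Its load is therefore at most $\tau/u$, which is less than $1/\gamma$ when $\gamma\tau<u$. ∎

### B. Proof of Lemma 10

Put $C=\|c\|_1$, and let $D$ bound $\|\Delta(k)\|_2$. Since $\nu\in\Lambda$ and every tree meets $E$, we have $\sum_s\nu_s\le C$.

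Consider a window of $T$ slots starting at $k_0$. Let $x=q(k_0)/\|q(k_0)\|_1$ and $y=Rx$. The queue vector moves by at most $TD$ in the window. If $\|q(k_0)\|_1$ is large enough, every report in the window therefore satisfies $\|z(k)-y\|_\infty\le1$.

Fix a source, write $f(A)=\sigma(y,A)$, and let $A^*$ minimize $f$. In the window, a finite score under a report differs from $f$ by at most $L$. Because of the margin $2L$, a replacement never increases $f$. When the counter equals $A^*$, either $A^*$ is adopted or the stored hint already satisfies
$$f(A)\le f(A^*)+4L .$$
This inequality then holds until the next restart or the end of the window. While it holds, the selected tree $t$ satisfies
$$\langle y,t\rangle\le\langle z,t\rangle+m\le f(A)+L+m\le\gamma\,\mathrm{OPT}_s(y)+6L. \tag{3}$$

The source is restarted at most once in the window. Thus (3) holds on all but $2\cdot2^h$ slots. On the remaining slots we use $\langle x,t\rangle\le1$. Summing over sessions and over the window gives
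$$\sum_k\langle x,\Delta(k)\rangle\le T\Big(\gamma\sum_s\nu_s\mathrm{OPT}_s(x)-\langle x,c\rangle+\frac{6LC}{R}\Big)+2\cdot2^hC .$$

The hypothesis on $\nu$ gives $\gamma\sum_s\nu_s\mathrm{OPT}_s(x)\le\frac r{r+1}\langle x,c\rangle$. Also $\langle x,c\rangle\ge1$, since capacities are positive integers. By the choices of $R$ and $T$, each of the two error terms contributes $T/(4(r+1))$. Hence
$$\sum_k\langle x,\Delta(k)\rangle\le-\frac{T}{2(r+1)} .$$

By (1), $\|q(k+1)\|_2^2\le\|q(k)\|_2^2+2\langle q(k),\Delta(k)\rangle+D^2$. Summing over the window, and using $\|q(k)-q(k_0)\|_2\le TD$, we obtain
$$\|q(k_0+T)\|_2^2-\|q(k_0)\|_2^2\le-\frac{T}{r+1}\|q(k_0)\|_1+3T^2D^2 .$$
The right side is negative once $\|q(k_0)\|_1$ exceeds a constant. Since the queue vector moves by at most $TD$ in any window, it is bounded. ∎
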